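# The Sharp Performance Gap between Linear and Nonlinear Learners under a Long-Tailed Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolatov et al. (2023) studied a Gaussian mixture with a rare subpopulation of fixed weight $\varepsilon$ and signal-to-noise ratio $\nu$. They showed that mixture discriminant analysis beats linear discriminant analysis by at least $\varepsilon/2-e^{-\nu^2/2}$, up to a term $\widetilde O(\sqrt{d/n})$. We replace this inequality with a two-sided formula for the gap between the best linear learner and the best learner of any kind. The remainder scales with $\varepsilon$ and has absolute constants, so the formula covers $d\gg n$ and $\varepsilon\ll1/n$. As $\varepsilon\to0$, the gap is $\frac\varepsilon2[\Phi(2s-\sqrt{2\ln(1/\varepsilon)})+o(1)]$, where $s=\nu^2/\sqrt{\nu^2+d/n}$, provided that $s\ge1$ and $\ln^3(n/\varepsilon)=o(n)$. Above the resulting threshold, a rule that knows none of the parameters attains the whole gap, even if it is trained without any rare example.

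## 1 Introduction

Large neural networks can fit arbitrary labels and still predict well on natural data [15]. Feldman [8] explained why close fitting may be useful. Natural classes contain many rare subpopulations, and a learner that neglects them pays for it on the test set. Feldman and Zhang [9] gave empirical support for this **long-tail theory**, and Assylbekov and Takhanov [4] recently corrected its central lower bound.

Bolatov et al. [5] proposed a Gaussian model in which the price of neglecting the tail can be computed. A fraction $\varepsilon$ of the negative class lies on the far side of the positive class, so no hyperplane handles both parts of the negative class. Their main theorem compares linear discriminant analysis (LDA) with mixture discriminant analysis (MDA) [10], both trained on $n$ points in $\mathbb R^d$:

$$\mathbb E\big[\mathrm{err}(\text{LDA})-\mathrm{err}(\text{MDA})\big]\ge\frac\varepsilon2-e^{-\nu^2/2}+\widetilde O\Big(\sqrt{d/n}\Big).\tag{1}$$

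Here $\nu$ is the signal-to-noise ratio, and both $\varepsilon$ and the noise variance are known. We are not aware of a later improvement of (1). The bound is one-sided and concerns one linear method. Its main term is positive only if $\nu^2>2\ln(2/\varepsilon)$. It also treats $\varepsilon$ as a constant and requires $d\ll n$, which excludes overparameterized problems and subpopulations of frequency about $1/n$.

More is known when each class is a single Gaussian. Cai and Zhang [6] and Minsker et al. [13] obtained minimax rates. Lelarge and Miolane [11] and Mignacco et al. [12] computed limiting errors when $d$ is proportional to $n$. The closest of these works to ours is that of Ndaoud [14], who showed that the optimal error exponent is governed by $s=\nu^2/\sqrt{\nu^2+d/n}$. We borrow this quantity. Estimates of such precision cannot determine the gap, however. At the point where the gap appears, both errors are $\varepsilon^{1/4+o(1)}$, while their difference is of order $\varepsilon$.

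In this paper, we compute the gap between the best linear learner and the best unrestricted learner in the model of [5]. The answer is accurate to $o(\varepsilon)$ in the regime of (1), and also in arbitrary dimension when $\varepsilon\to0$ or $s\to\infty$. For small $\varepsilon$, the gap rises from $o(\varepsilon)$ to $\varepsilon/2$ at $s^2=\frac12\ln(1/\varepsilon)$. In low dimension, this is a quarter of the squared signal-to-noise ratio that (1) requires. Finally, we show that above this threshold the gap can be attained without knowing any parameter and without memorizing rare examples.

## 2 Data Generating Model

**Notation.** The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are absolute as well.

**The Model.** Fix $\mu\in\mathbb R^d$, $\sigma>0$ and $p\in(1/2,1)$, and let $\varepsilon=1-p$. The distribution $\mathcal D_p$ of [5] can be described by a latent multiplier $J$:

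$$\Pr[J=1]=\frac12,\quad\Pr[J=-1]=\frac p2,\quad\Pr[J=3]=\frac\varepsilon2,\qquad(X\mid J)\sim\mathcal N(J\mu,\sigma^2I).\tag{2}$$

The label is $Y=+1$ if $J=1$, and $Y=-1$ otherwise. Examples with $J=3$ are called *rare*. A learner sees an i.i.d. sample $S=\{(X_i,Y_i)\}_{i=1}^n$, but not the multipliers. Put $\nu=\|\mu\|/\sigma$, $\ell=\ln(1/\varepsilon)$, and

$$s=\frac{\nu^2}{\sqrt{\nu^2+d/n}},\qquad\rho=\frac d{n\nu^2+d},\qquad\eta=\sqrt{\frac{\ln^3(n/\varepsilon)}n}.\tag{3}$$

Since $s^2=(1-\rho)\nu^2$, the number $\rho$ is the share of the squared signal lost in estimating the direction of $\mu$. Throughout, we assume

$$s\ge1,\qquad\eta\le c_0,\tag{4}$$

where $c_0$ is a sufficiently small absolute constant. This allows $d/n$ to be arbitrarily large and $\varepsilon$ to be as small as $\exp(-cn^{1/3})$.

## 3 Classifiers

The error of a classifier is $\mathrm{err}[h]=\Pr_{\mathcal D_p}[h(X)\ne Y]$. A *learner* is a possibly randomized map $S\mapsto h_S$. It is *linear* if $h_S$ is always an affine halfspace rule or a constant. Define

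$$\mathcal R_{\rm lin}=\inf_{\text{linear learners}}\ \sup_{\|\mu\|=\sigma\nu}\mathbb E\,\mathrm{err}[h_S],\qquad\mathcal R_{\rm all}=\inf_{\text{all learners}}\ \sup_{\|\mu\|=\sigma\nu}\mathbb E\,\mathrm{err}[h_S].\tag{5}$$

These learners may know $\nu$, $\sigma$ and $p$. The supremum only prevents them from knowing the direction of $\mu$. For a rotation-equivariant learner such as LDA, all directions give the same expected error.

Our formulas involve the one-dimensional model with $\mu=a>0$ and $\sigma=1$. Its Bayes rule outputs $+1$ on the interval $(t_1,t_2)$, where

$$t_1(a)=\frac{\ln(p/\kappa)}{2a},\qquad t_2(a)=2a+\frac{\ln(\kappa/\varepsilon)}{2a},\qquad\kappa=\kappa(a)=\frac{1+\sqrt{1-4p\varepsilon e^{-4a^2}}}2.\tag{6}$$

By Lemma 3 in Appendix A.1, the least error of a half-line is $L(a)$ and the Bayes error is $B(a)=L(a)-G(a)$, where

$$\begin{aligned}L(a)&=\tfrac12\big[\Phi(t_1-a)+p\,\Phi(-t_1-a)+\varepsilon\,\Phi(3a-t_1)\big],\\ G(a)&=\tfrac12\big[\varepsilon\,\Phi(3a-t_2)+p\,\Phi(-t_2-a)-\Phi(a-t_2)\big].\end{aligned}\tag{7}$$

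The parts of these errors caused by the tail are $\widetilde L(a)=L(a)-\Phi(-a)$ and $\widetilde B(a)=B(a)-\Phi(-a)$. We also set

$$\Psi=\mathbb E\,\Phi\Big(-\frac{\mu^\top W}{\sigma\|W\|}\Big),\quad W\sim\mathcal N\Big(\mu,\frac{\sigma^2}nI\Big),\qquad r=\varepsilon\big(\eta+\rho e^{-cs^2}\big).$$

Here $\Psi$ is the expected error of the rule $\mathrm{sign}(x^\top\sum_iY_iX_i)$ when there is no tail. It may be far larger than $\varepsilon$, so we keep it exact and let it cancel.

### 3.1 Linear Learners

Let $\alpha_i=Y_i$ if $p\ge3/4$, and $\alpha_i=\mathbb I[Y_i=+1]$ otherwise. Let $n_+$ and $\bar X_+$ be the size and the mean of the positive class in $S$. Define

$$\hat T=\sum_i\alpha_iX_i,\quad\hat u=\frac{\hat T}{\|\hat T\|},\quad\hat\sigma^2=\frac{\sum_{Y_i=1}\|X_i-\bar X_+\|^2}{d(n_+-1)},\quad\hat A=\hat u^\top\bar X_+-\frac{\hat\sigma^2d}{\|\hat T\|}.\tag{8}$$

The statistic $\hat A$ estimates $\hat u^\top\mu$. Its second term removes the bias caused by using the sample twice. Put $\hat t_i=\hat\sigma\,t_i(\hat A/\hat\sigma)$, and let $h^{\rm lin}_S(x)=+1$ exactly when $\hat u^\top x>\hat t_1$. If $n_+\le1$ or $\hat A\le0$, all rules based on (8) output a constant.

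**Lemma 1.** *Under (4), both $\mathcal R_{\rm lin}$ and $\mathbb E\,\mathrm{err}[h^{\rm lin}_S]$ equal $\Psi+\widetilde L(s)+O(r)$.*

*Proof.* See Appendix A.4. ∎

**Remark 1.** The moment estimator of $\mu$ in [5] is $\sum_iX_i/(2n\varepsilon)$. Its mean squared error is at least $\sigma^2d/(4n\varepsilon^2)$, which is large when the tail is rare. This is why we train differently. The estimators (8) also do not require $\sigma$.

### 3.2 Mixture Discriminant Analysis

Let $h^{\rm MDA}_S(x)=+1$ exactly when $\hat t_1<\hat u^\top x<\hat t_2$. This is the Bayes rule of the mixture (2) with fitted parameters $(\hat A\hat u,\hat\sigma,p)$, and it is trained in time $O(nd)$. No learner improves on it by more than $O(r)$.

**Lemma 2.** *Under (4), both $\mathcal R_{\rm all}$ and $\mathbb E\,\mathrm{err}[h^{\rm MDA}_S]$ equal $\Psi+\widetilde B(s)+O(r)$.*

*Proof.* See Appendix A.5. ∎

## 4 Performance Gap between Linear and Nonlinear Learners

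Subtracting Lemma 2 from Lemma 1 gives $\mathcal R_{\rm lin}-\mathcal R_{\rm all}=G(s)+O(r)$. The term $\varepsilon\rho e^{-cs^2}$ in $r$ accounts for the effect of rare training examples on the learned direction. For small $\varepsilon$, this effect turns out to be the same for linear and nonlinear learners, to first order. That gives our main result.

**Theorem 1.** *Under (4),*

$$\big|\mathcal R_{\rm lin}-\mathcal R_{\rm all}-G(s)\big|\le C\varepsilon\Big(\eta+\min\big\{\rho e^{-cs^2},\ \varepsilon^c\big\}\Big).\tag{9}$$

*Moreover, every linear learner $h_S$ satisfies*

$$\sup_{\|\mu\|=\sigma\nu}\mathbb E\big[\mathrm{err}[h_S]-\mathrm{err}[h_S^{\rm MDA}]\big]\ge G(s)-Cr\ge\frac\varepsilon2-\frac{\sqrt\varepsilon}2e^{-s^2/2}-Cr.\tag{10}$$

*If the learner is rotation-equivariant, then (10) holds at every $\mu$.*

*Proof.* See Appendix A.6. ∎

When $\eta\to0$, the right-hand side of (9) is $o(\varepsilon)$ as soon as $\rho\to0$, or $s\to\infty$, or $\varepsilon\to0$.

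To compare with (1), note that $s^2\ge\nu^2-d/n$. The bound (1) has content only if $\nu^2>2\ln4$ and $d\le n$, and then $s\ge1$ and $\rho\le d/n$. For fixed $p$, (10) therefore gives the lower bound

$$\frac\varepsilon2-\frac{\sqrt\varepsilon}2e^{-\nu^2/2}-\widetilde O\Big(\frac dn+\frac1{\sqrt n}\Big)$$

for every linear learner. This sharpens both correction terms of (1), and (9) shows that the main term $G$ is the best possible. At the default values $\nu=2$, $p=0.9$ of the experiments in [5], the main term of (1) is about $-0.085$, whereas $G(2)\approx0.044$.

**Implications for Rare Tails.** In the next statement, all parameters may vary with $n$.

**Corollary 1.** *Suppose that $s\ge1$, $\varepsilon\to0$ and $\eta\to0$. Then, uniformly in $d$ and $\nu$,*

$$\mathcal R_{\rm lin}-\mathcal R_{\rm all}=\frac\varepsilon2\Big[\Phi\big(2s-\sqrt{2\ell}\big)+o(1)\Big].\tag{11}$$

*Suppose in addition that $2\nu^2\ge(1+\gamma)\ell$ for a fixed $\gamma\in(0,1)$, and let*

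$$n^*=\frac{d\,\ell}{\nu^2(2\nu^2-\ell)}.$$

*Then the gap is $(1+o(1))\varepsilon/2$ if $n\ge(1+\gamma)n^*$, and it is $o(\varepsilon)$ if $n\le(1-\gamma)n^*$.*

*Proof.* See Appendix A.7. ∎

For instance, when $\varepsilon=\Theta(1/n)$ the transition occurs at $2n\nu^4=(n\nu^2+d)\ln n$. A Gaussian profile around $\sqrt{2\ln(1/\varepsilon)}$ is familiar from sparse multiple testing; see Abraham et al. [1]. Formula (11) shows that the same profile describes the difference of two minimax errors when the direction has to be learned.

## 5 Discussion on Memorization

Bolatov et al. interpret their gap as the benefit of fitting rare training examples. Their Theorem 2 shows that MDA keeps an advantage when the training tail is shortened to a known positive weight. We show that the training tail can be removed altogether, at a cost of $o(\varepsilon)$.

Compute (8) with $\alpha_i=Y_i$, and let

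$$h_S^\circ(x)=+1\quad\text{exactly when}\quad0<\hat u^\top x<3\hat A-\sqrt{\hat\sigma\hat A}.$$

This rule uses none of $\mu$, $\sigma$ and $p$.

**Theorem 2.** *Suppose that $\varepsilon\to0$, $\eta\to0$ and $\liminf2s^2/\ell>1$. Let $h^\circ_S$ be trained on $\mathcal D_q$ and tested on $\mathcal D_p$. Then, uniformly in $q\in[p,1]$,*

$$\mathbb E_{S\sim\mathcal D_q^n}\,\mathrm{err}[h^\circ_S]\le\mathcal R_{\rm all}+o(\varepsilon)=\mathcal R_{\rm lin}-(1-o(1))\frac\varepsilon2,$$

*where $\mathcal R_{\rm all}$ and $\mathcal R_{\rm lin}$ refer to training on $\mathcal D_p$. A fresh rare example is classified correctly with probability $1-o(1)$.*

*Proof.* See Appendix A.8. ∎

With $q=p$, this removes the assumption of known $\sigma$ and $p$, raised in Remark 1 of [5], for rare tails above the threshold. With $q=1$, the sample contains no rare example at all. The last assertion, applied with $n-1$ points, shows that a rare training example is almost always labeled correctly after being left out. Its expected memorization score in the sense of [8, 9] is therefore at most $o(1)$.

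So the gap in this model comes from the shape of the decision region and does not require memorization. The reason is that the common subpopulations determine the rare center $3\mu$. This does not conflict with Feldman's theory, in which common subpopulations do not reveal the labels of rare ones.

## 6 Conclusion

We determined the advantage of nonlinear over linear learning in the long-tailed mixture of [5], located its phase transition, and gave simple rules that attain it. One regime within (4) remains open. If $\varepsilon$, $s$ and $\rho$ are all of constant order, then (9) gives the gap only up to a constant multiple of $\varepsilon$. We have also not optimized the absolute constants. A natural next step is a model with many rare centers unrelated to $\mu$, where rare training examples would be indispensable.

## A Proofs

By scaling, take $\sigma=1$. Put $\Lambda=\ln(n/\varepsilon)$ and $\delta=\sqrt{\Lambda/n}$, so that $\eta=\Lambda\delta$. By (4), $n$ is large, $\Lambda\ge1$ and $\nu\ge s\ge1$.

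Call an event *negligible* if its probability is $O((\varepsilon/n)^2)=O(e^{-2\Lambda})$. Events of probability $e^{-cn}$ are negligible when $c_0$ is small. By the usual tail bounds, each of the following holds outside a negligible event:

- a standard normal variable is $O(\sqrt\Lambda)$;
- a $\chi^2_k$ variable is $k+O(\sqrt{k\Lambda}+\Lambda)$;
- the number $N\sim\mathrm{Bin}(n,\varepsilon/2)$ of rare training examples is $O(n\varepsilon+\Lambda)$.

### A.1 The one-dimensional problem

For $I\subset\mathbb R$, let $\pi_I(x)=\Pr[x+Z\in I]$ with $Z\sim\mathcal N(0,1)$. Let $w$ be a unit vector with $w^\top\mu=a$. The rule that outputs $+1$ when $w^\top x\in I$ has error

$$e(a,I)=\tfrac12\big[1-\pi_I(a)+p\,\pi_I(-a)+\varepsilon\,\pi_I(3a)\big]=\tfrac12-\tfrac12\int_Ib_a,$$

where

$$b_a(x)=\phi(x-a)-p\phi(x+a)-\varepsilon\phi(x-3a)=\phi(x-a)\big[1-pe^{-2ax}-\varepsilon e^{2ax-4a^2}\big].$$

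Replacing $(w,I)$ by $(-w,-I)$ if necessary, we may assume $a\ge0$. Set $L(0)=B(0)=1/2$.

**Lemma 3.** *Let $\varepsilon\in(0,1/2)$ and $a>0$.*

1. *The minimum of $e(a,I)$ is $B(a)$ over all sets and $L(a)$ over half-lines. The function $L$ decreases and $G$ increases.*
2. *For $a\ge1/8$, $|\widetilde L'(a)|+|\widetilde B'(a)|\le C\min\{\varepsilon,e^{-a^2/2}\}$.*
3. *$\frac\varepsilon2-\frac{\sqrt\varepsilon}2e^{-a^2/2}\le G(a)\le\min\{\frac\varepsilon2,\varepsilon^2e^{4a^2}\}$.*
4. *For $a\ge1$, $\widetilde L(a)\ge\frac\varepsilon2[\Phi(3a)-\Phi(-a)]-\varepsilon^2$.*

*Proof.* Solving a quadratic equation in $e^{2ax}$ shows that $b_a>0$ exactly on $(t_1,t_2)$. This interval is therefore optimal, and its error is $B(a)$. Since $p\le\kappa\le1$, we have $-\varepsilon/a\le t_1\le0$ and $t_2\ge2a$.

The function $t\mapsto e(a,(t,\infty))$ has derivative $b_a(t)/2$ and tends to $1/2$ at $\pm\infty$. Its minimum is thus $L(a)$, attained at $t_1$. For a left half-line, the reflection $x\mapsto2a-x$ preserves $\pi_I(a)$ and swaps the values $\pi_I(-a)\ge\pi_I(3a)$. As $p>\varepsilon$, this does not increase the error.

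By (6), $p\phi(t_1+a)=\kappa\phi(t_1-a)$ and $\varepsilon\phi(t_2-3a)=\kappa\phi(t_2-a)$. Differentiating (7) and using $b_a(t_i)=0$, we get

$$L'=-(2\kappa-1)\phi(t_1-a),\qquad G'=(2\kappa-1)\phi(t_2-a),\qquad\phi(t_2-a)\le\min\{\varepsilon,\phi(a)\}.\tag{12}$$

This proves part 1. It also gives $0\le\widetilde L'\le\phi(a)(2\varepsilon+a|t_1|+t_1^2/2)\le C\varepsilon\phi(a)$ for $a\ge1/8$. Part 2 follows because $\widetilde B=\widetilde L-G$.

For part 3, $2G(a)$ is the maximum of $-\int_t^\infty b_a$ over $t\ge t_1$. Taking $t=2a+\ell/(2a)$ and using $\min\{x,y\}\le\sqrt{xy}$ yields

$$2G(a)\ge\varepsilon-\int\min\{\varepsilon\phi(x-3a),\phi(x-a)\}\,dx\ge\varepsilon-\sqrt\varepsilon\,e^{-a^2/2}.$$

Also $2G(a)\le\varepsilon\Phi(3a-t_2)$ by (7). The Chernoff bound $\Phi(x)\le e^{2ax+2a^2}$ gives $\Phi(3a-t_2)\le\varepsilon e^{4a^2}/\kappa\le2\varepsilon e^{4a^2}$.

For part 4, take $I=(t_1,\infty)$ and write

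$$L(a)=\tfrac12[1-\pi_I(a)+\pi_I(-a)]+\tfrac\varepsilon2[\pi_I(3a)-\pi_I(-a)].$$

The first term is at least $\Phi(-a)$, the Bayes error without a tail. In the second, use $-\varepsilon\le t_1\le0$. ∎

### A.2 Estimating the direction

For $v\in[n/16,9n]$, put

$$\lambda=\nu\sqrt v,\qquad m=\sqrt{\lambda^2+d},\qquad s(v)=\nu\lambda/m.$$

Then $s(n)=s$, and $s'(v)=s(v)d/(2vm^2)$ with $d/m^2\le16\rho$. The ratio $s(v)^2/s^2$ lies between $1$ and $v/n$. Hence

$$s/4\le s(v)\le3s,\qquad|s(v)-s|\le Cs\rho\,|v-n|/n.\tag{13}$$

Let $g\sim\mathcal N(0,I)$, and let $g_1$ be its coordinate along $\mu$. Define

$$R=\|\sqrt v\,\mu+g\|,\qquad A_v=\frac{\mu^\top(\sqrt v\,\mu+g)}R=\frac{\nu(\lambda+g_1)}R,\qquad\Psi(v)=\mathbb E\,\Phi(-A_v).$$

In particular, $\Psi(n)=\Psi$.

**Lemma 4.** *Outside a negligible event, $|R-m|\le C\sqrt\Lambda$ and $|A_v-s(v)|\le C\delta$. Further, let $U\in[n/16,9n]$ be independent of $g$, with $\mathbb E|U-n|\le Cn\varepsilon$. Then, for $F\in\{L,B\}$,*

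$$\mathbb E\Psi(U)=\Psi+O(r),\quad\mathbb E\widetilde F(s(U))=\widetilde F(s)+O(r),\quad\mathbb EF(|A_U|)=\Psi+\widetilde F(s)+O(r).$$

*Proof.* The variable $R$ is a 1-Lipschitz function of $g$ with $\mathbb ER^2=m^2$. By Gaussian concentration, $\xi=|R-m|+|g_1|$ satisfies $\Pr[\xi>t]\le Ce^{-ct^2}$. Since $|\lambda+g_1|\le R$,

$$|A_v-s(v)|\le\nu\frac{|\lambda+g_1|}R\frac{|R-m|}m+\frac{\nu|g_1|}m\le\frac{\nu\xi}m\le\frac\xi{\sqrt v}.\tag{14}$$

This proves the first assertion.

Let $Q=\|g\|^2-g_1^2$ and $H(z)=\Phi(-\nu z/\sqrt{z^2+Q})$, so that $\Psi(v)=\mathbb EH(\lambda+g_1)$. Differentiating the Gaussian density gives

$$\frac{d\Psi}{d\lambda}=\mathbb E[g_1H(\lambda+g_1)]=\tfrac12\mathbb E\big[g_1\big(H(\lambda+g_1)-H(\lambda-g_1)\big)\big].$$

Suppose that $\xi\le\lambda/10$ and $|z-\lambda|\le|g_1|$, and put $R_z=\sqrt{z^2+Q}$. Then $|R_z-m|+|z-\lambda|\le3\xi\le\lambda/2$. So $R_z\ge m/2$, and the calculation (14) gives $\nu z/R_z\ge s(v)/2$. Therefore

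$$|H'(z)|=\phi(\nu z/R_z)\,\nu Q/R_z^3\le8\phi(s(v)/2)\,\nu Q/m^3.$$

On $\{\xi>\lambda/10\}$ we use $0\le H\le1$ and the Cauchy–Schwarz inequality. As $\lambda\ge\sqrt n/4$, we obtain

$$2v\Big|\frac{d\Psi}{dv}\Big|=\lambda\Big|\frac{d\Psi}{d\lambda}\Big|\le8\phi\Big(\frac{s(v)}2\Big)\frac{s(v)\,d}{m^2}+C\lambda e^{-c\lambda^2}\le C\big(\rho e^{-cs^2}+n^{-1/2}\big).$$

Integrating from $n$ to $U$ proves the first estimate. The second follows from (13) and the bound $|\widetilde F'(a)|\le Ce^{-a^2/2}$.

Outside a negligible event, $A_U\ge1/8$. There, the bound $|\widetilde F'|\le C\varepsilon$ gives $F(|A_U|)=\Phi(-A_U)+\widetilde F(s(U))+O(\varepsilon\delta)$. This proves the third estimate. ∎

### A.3 Errors of the trained classifiers

Condition on $J_1,\dots,J_n$, and put $\omega_1=\sum\alpha_iJ_i$, $\omega_2=\sum\alpha_i^2$ and $U=\omega_1^2/\omega_2$.

- If $p\ge3/4$, then $\omega_1=n-4N$, $\omega_2=n$ and $n-U\le8N$.
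- If $p<3/4$, then $\omega_1=\omega_2=U=n_+$ and $n-U\le n\le4n\varepsilon$.

In both cases, $n_+\ge n/4$ and $\omega_1\ge n/4$ outside a negligible event. On that event we redefine $U=n$, so that $U$ satisfies the hypotheses of Lemma 4. Off that event, $\hat T=\sqrt{\omega_2}(\sqrt U\mu+g)$ with $g$ standard Gaussian, and $\hat u^\top\mu=A_U$.

Since $\mathrm{Cov}(\bar X_+,g)=I/\sqrt{\omega_2}$, we can write $\bar X_+=\mu+g/\sqrt{\omega_2}+\zeta$. Here $\zeta\sim\mathcal N(0,(n_+^{-1}-\omega_2^{-1})I)$ is independent of $g$. In the notation of A.2 with $v=U$,

$$\hat A-A_U=\hat u^\top\zeta+\frac{\lambda g_1+\|g\|^2-\hat\sigma^2d}{\sqrt{\omega_2}\,R}.$$

Outside a negligible event, $\hat\sigma^2=1+O(\delta/\sqrt d)$, the numerator is $O(m\sqrt\Lambda)$, $R\ge m/2$, and $\hat u^\top\zeta=O(\delta)$. Thus

$$\hat A=A_U+O(\delta),\qquad\hat\sigma=1+O(\delta),\qquad A_U=s(U)+O(\delta)\ge1/8.\tag{15}$$

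Write $a=A_U$ and $t_i=t_i(a)$. By (6), $x|\kappa'(x)|\le C\varepsilon$ for $x\ge1/16$, so $\kappa(\hat A/\hat\sigma)=\kappa(a)+O(\varepsilon\delta)$. It follows that

$$|\hat t_1-t_1|\le C\varepsilon\delta,\qquad|\hat t_2-t_2|\le C\delta(1+\ell/a)\le C\eta.$$

Since $|b_a|\le1$, moving $t_1$ to $\hat t_1$ changes the error by $O(\varepsilon\delta)$.

Now let $x$ lie between $t_2$ and $\hat t_2$. Then $x\ge0$, so $|b_a(x)|\le\max\{\phi(x-a),\varepsilon\}$. If $a\le4\Lambda$, then $a|x-t_2|\le C\eta$, and

$$\phi(x-a)=\kappa^{-1}\varepsilon\,\phi(x-3a)\,e^{2a(t_2-x)}\le C\varepsilon.$$

If $a>4\Lambda$, then $x-a\ge a/2$ and $\phi(x-a)\le e^{-2\Lambda^2}\le\varepsilon$. So moving $t_2$ to $\hat t_2$ changes the error by $O(\varepsilon\eta)$.

The two classifiers therefore have errors $L(A_U)+O(\varepsilon\eta)$ and $B(A_U)+O(\varepsilon\eta)$ outside a negligible event. By Lemma 4, for every $\mu$,

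$$\mathbb E\,\mathrm{err}[h_S^{\rm lin}]=\Psi+\widetilde L(s)+O(r),\qquad\mathbb E\,\mathrm{err}[h_S^{\rm MDA}]=\Psi+\widetilde B(s)+O(r).\tag{16}$$

### A.4 Proof of Lemma 1

By (16), only a lower bound on $\mathcal R_{\rm lin}$ is needed. Draw $\mu$ uniformly from the sphere of radius $\nu$, and reveal $J_1,\dots,J_n$ to the learner. Neither step can increase the optimal error. The spherical prior is a standard device; see [2] for a recent use with a symmetrization like the one below.

The posterior density of $\mu$ on the sphere is proportional to $\exp(\mu^\top T)$, where

$$T=\sum_iJ_iX_i=\sqrt V(\sqrt V\mu+g),\qquad V=\sum_iJ_i^2=n+8N,$$

and $g$ is standard Gaussian and independent of $(\mu,V)$. Put $u=T/\|T\|$, so that $u^\top\mu=A_V$. Lemma 4 applies to $V$, since $V\in[n,9n]$ and $\mathbb E|V-n|=4n\varepsilon$.

A halfspace with unit normal $w$ has error at least $L(|w^\top\mu|)$, and a constant has error $1/2$. The sets $\{|w^\top\mu|>t\}$ and $\{|u^\top\mu|>t\}$ are symmetric and have the same uniform measure. The posterior probability of a symmetric set is proportional to the integral of $\cosh(\mu^\top T)$ over it. The second set is a superlevel set of this function, so its posterior probability is at least that of the first. Since $L$ decreases,

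$$\mathcal R_{\rm lin}\ge\mathbb EL(|A_V|)=\Psi+\widetilde L(s)+O(r).\qquad∎$$

### A.5 Proof of Lemma 2

Keep the setting of A.4 and condition on $V=v\in[n,9n]$. Put $a=s(v)\ge1$. For $j\in\{-1,0,1,3\}$, let $P_j$ denote probability when the test point is $x=j\mu+z$, with fresh noise $z\sim\mathcal N(0,I)$. Let $f_j$ be the density of this point given $S$ and the multipliers. Thus $f_0$ is the standard Gaussian density.

Define $M$ by $M(\|t\|^2)=\mathbb Ee^{t^\top\mu}$ for uniform $\mu$. Integrating against the posterior gives

$$f_j(x)=f_0(x)\,e^{-j^2\nu^2/2}\,\frac{M(q_j)}{M(q_0)},\qquad q_j=\|T+jx\|^2.\tag{17}$$

We first show that these densities behave like one-dimensional Gaussian shifts along $y=u^\top x$.

**Lemma 5.** *Suppose that $a\le3\sqrt\Lambda$, and let $Z=u^\top z\sim\mathcal N(0,1)$. Under each $P_j$, outside a negligible event, $y=ja+Z+O(\delta)$ and*

$$\ln\frac{f_i(x)}{f_0(x)}=iay-\frac{i^2a^2}2+O(\eta)\quad(i=-1,1,3),\qquad\ln\frac{f_1(x)}{f_{-1}(x)}=2ay\,(1+O(\delta)).$$

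*Proof.* The first claim follows from $y=jA_v+Z$ and Lemma 4.

Put $k=2M'/M>0$. We need a Bessel-ratio bound of the type given by Amos [3], which we derive directly. Taking the Laplacian of $\mathbb Ee^{t^\top\mu}$ gives $4qM''+2dM'=\nu^2M$, that is,

$$2qk'+qk^2+dk=\nu^2.$$

Convexity of $t\mapsto\ln M(t^2)$ gives $k+2qk'\ge0$. Writing $M(q)=\sum_lM_lq^l$, the differential equation gives $2(l+1)M_{l+1}=\nu^2M_l/(d+2l)$. So $k(q)$ is the average of the decreasing sequence $\nu^2/(d+2l)$ with weights proportional to $M_lq^l$, and hence $k'\le0$. Therefore

$$qk^2+d_*k=\nu^2\quad\text{for some }d_*=d_*(q)\in[d-1,d].\tag{18}$$

The values $\bar q=vm^2$ and $\bar k=\nu^2/m^2$ satisfy $\bar q\bar k^2+d\bar k=\nu^2$. Note also that $a/m\le v^{-1/2}$ and $\nu^2=am/\sqrt v\le m$. Outside a negligible event,

$$\|T\|=\sqrt v\,\big(m+O(\sqrt\Lambda)\big),\qquad y=O(\sqrt\Lambda),\qquad\|x\|^2=d+O(m\sqrt\Lambda).$$

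Then every $q$ in the convex hull of $q_{-1},q_0,q_1,q_3$ satisfies $q/\bar q=1+O(\sqrt\Lambda/m+1/v)$. For such $q$, (18) gives

$$(k-\bar k)\big(q(k+\bar k)+d_*\big)=(\bar q-q)\bar k^2+(d-d_*)\bar k.$$

The second factor on the left is at least $\lambda^2/2+d-1\ge m^2/4$. Hence

$$\nu^2\Big|\frac{k(q)}{\bar k}-1\Big|\le Ca^2\Big(\frac{\sqrt\Lambda}m+\frac1v\Big)+\frac4v\le Ca\delta.\tag{19}$$

We have $\bar k\|T\|=a+O(\delta)$ and $\bar k\|x\|^2=\nu^2-a^2+O(a\delta)$. By (19) and $1\le a\le\nu$, both estimates remain true with $k(q)$ in place of $\bar k$. The mean value theorem applied to $\ln M$ in (17) now gives

$$\ln\frac{f_i}{f_0}=i\,k(q)\|T\|y+\frac{i^2}2\big(k(q)\|x\|^2-\nu^2\big),\qquad\ln\frac{f_1}{f_{-1}}=2k(q')\|T\|y$$

for some $q,q'$ in that hull. Both claims follow. ∎

We now let the *test* distribution have tail weight $\theta$, and write $\widetilde B_\theta$ for the function $\widetilde B$ with $\theta$ in place of $\varepsilon$. Given $V=v$, the least average error of a learner who sees the multipliers is

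$$\mathcal B_\theta(v)=\tfrac12\mathbb E\int\min\{f_1,(1-\theta)f_{-1}+\theta f_3\}.$$

**Lemma 6.** *We have $\mathcal B_0(v)=\Psi(v)$. For $\theta\in[\varepsilon,1/2)$,*

$$\mathcal B_\theta(v)\ge\Psi(v)+\widetilde B_\theta(s(v))-C\theta\eta.$$

*Proof.* Since $M$ increases, $f_1>f_{-1}$ exactly when $y>0$. This gives $\mathcal B_0(v)=\Psi(v)$.

If $a>3\sqrt\Lambda$, then $\Psi(v)=O(e^{-2\Lambda})$ by Lemma 4. The interval $(0,2a)$ shows that $\widetilde B_\theta(a)\le2\Phi(-a)=O(e^{-2\Lambda})$. The claim then follows from $\mathcal B_\theta\ge0$.

Let $a\le3\sqrt\Lambda$. For $t\in(0,1/2)$, define

$$E_t=\{(1-t)f_{-1}+tf_3<f_1\},\qquad\chi_t(y)=\ln\big((1-t)e^{-2ay}+te^{2ay-4a^2}\big),\qquad I_t=\{\chi_t<0\}.$$

Differentiate the minimum with respect to the tail weight, both here and in the one-dimensional model. By Fubini's theorem,

$$\begin{aligned}2\big(\mathcal B_\theta(v)-\Psi(v)\big)&=\int_0^\theta\big[P_3(E_t)-P_{-1}(E_t)\big]dt,\\2\widetilde B_\theta(a)&=\int_0^\theta\big[\pi_{I_t}(3a)-\pi_{I_t}(-a)\big]dt.\end{aligned}$$

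It remains to show that $P_j(E_t)=\pi_{I_t}(ja)+O(\eta)$, uniformly in $t$. For a suitable $y_t$,

$$\chi_t(y)=\ln\big(2\sqrt{t(1-t)}\big)-2a^2+\ln\cosh\big(2a(y-y_t)\big).$$

As $a\ge1$, the last term is at least $1$ wherever $\chi_t\ge-1$, and there $|\chi_t'|\ge1$. So $|\chi_t(y)|\le C\eta$ only if $y$ is within $C\eta$ of one of the two endpoints of $I_t$.

By Lemma 5, outside a negligible event, the logarithm of $((1-t)f_{-1}+tf_3)/f_1$ equals $\chi_t(y)+O(\eta)$. The events $E_t$ and $\{ja+Z\in I_t\}$ can then disagree only if $ja+Z$ is within $C\eta$ of an endpoint. This has probability $O(\eta)$. ∎

Lemmas 6 and 4 give $\mathcal R_{\rm all}\ge\mathbb E\mathcal B_\varepsilon(V)\ge\Psi+\widetilde B(s)-Cr$. Together with (16), this proves Lemma 2. ∎

### A.6 Proof of Theorem 1

Lemmas 1, 2 and 3(3) give (10), and also $|\mathcal R_{\rm lin}-\mathcal R_{\rm all}-G(s)|\le Cr$. If $s^2>\ell/16$, then $e^{-cs^2}\le\varepsilon^{c/16}$, and (9) follows after decreasing $c$.

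Assume from now on that $s^2\le\ell/16$. Then $\varepsilon\le e^{-16}$ and $0\le G(s)\le\varepsilon^{7/4}$. Since $\mathcal R_{\rm lin}\ge\mathcal R_{\rm all}$, it suffices to prove

$$\mathcal R_{\rm lin}-\mathcal R_{\rm all}\le C\varepsilon(\eta+\varepsilon^{1/4}).\tag{20}$$

We keep the uniform prior and the notation of A.4 and A.5, but learners now see only $S$. Lemma 5 applies for every value of $V$, since $s(V)\le3s\le3\sqrt\Lambda$. Let $\bar e_\theta(h)$ be the average error of a learner $h$ trained with tail weight $\varepsilon$ and tested with tail weight $\theta$. It is affine in $\theta$. Define

$$w=\frac{\mathbb E[u\mid S]}{\|\mathbb E[u\mid S]\|},\qquad\Delta=1-w^\top u=\tfrac12\|w-u\|^2,\qquad D=\mathbb E\Delta=1-\mathbb E\big\|\mathbb E[u\mid S]\big\|,$$

with $w=\hat u$ if the denominator vanishes. The linear learner $h_w(x)=\mathrm{sign}(w^\top x)$ is rotation-equivariant. Hence

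$$\mathcal R_{\rm lin}\le\bar e_\varepsilon(h_w),\qquad\mathcal R_{\rm all}\ge\inf_h\bar e_\varepsilon(h).$$

We show that every learner pays about $s\phi(s)D$ for not knowing $u$, and that $h_w$ pays essentially no more.

**Step 1: $\Delta$ is small.** Here $\alpha_i=Y_i$, so $T-\hat T=4\sum_{J_i=3}X_i$. Outside a negligible event,

$$\|T-\hat T\|^2\le C\big(N^2\nu^2+N(d+\Lambda)\big)\le CN(n\nu^2+d),\qquad\|T\|^2\ge n(n\nu^2+d)/4.$$

Thus $\|u-\hat u\|^2\le4\|T-\hat T\|^2/\|T\|^2\le CN/n$. Also $\|w-\hat u\|\le2\|\mathbb E[u\mid S]-\hat u\|\le2\mathbb E[\|u-\hat u\|\mid S]$. Jensen's inequality and the first two moments of $N$ give

$$D\le C\varepsilon,\qquad\mathbb E\Delta^2\le C\varepsilon(\varepsilon+1/n).\tag{21}$$

**Step 2: a lower bound for every learner.** Since $\mathrm{sign}(y)$ is the Bayes rule for $f_1$ against $f_{-1}$,

$$\bar e_0(h)-\mathbb E\Psi(V)=\tfrac12\mathbb E\int|f_1-f_{-1}|\,\mathbb I[h_S(x)\ne\mathrm{sign}(y)]\,dx.$$

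The logarithmic mean is at least the geometric mean, so $|f_1-f_{-1}|\ge\sqrt{f_1f_{-1}}\,|\ln(f_1/f_{-1})|$. Apply Lemma 5 under $P_0$ with $a=s(V)$. Outside a negligible event,

$$\tfrac12|f_1-f_{-1}|\ge(1-C\eta)\sqrt{2\pi}\,a\phi(a)\,|y|\,f_0.$$

We may also assume $N\le C(n\varepsilon+\Lambda)$. Then $a/s=1+O(\varepsilon+\eta)$ by (13), and so $a\phi(a)=s\phi(s)+O(\varepsilon+\eta)$. By Cauchy–Schwarz, the expectation of $|y|$ over a $P_0$-negligible event is $O(\varepsilon/n)$. With $\beta=\max\{0,s\phi(s)-C(\varepsilon+\eta)\}$, we obtain

$$\bar e_0(h)-\mathbb E\Psi(V)\ge\beta\sqrt{2\pi}\;\mathbb E\int\frac{|y|-h_S(x)y}2f_0(x)\,dx-\frac{C\varepsilon}n=\beta\big(1-\mathbb E[u^\top\bar h]\big)-\frac{C\varepsilon}n.$$

Here $\bar h=\sqrt{\pi/2}\int x\,h_S(x)f_0(x)\,dx$ is the normalized vector of Chow parameters [7] of $h_S$. It has norm at most $1$, because $\mathbb E|Z|=\sqrt{2/\pi}$. It depends only on $S$ and the learner's independent randomness, so $\mathbb E[u^\top\bar h]\le1-D$. By (21),

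$$\bar e_0(h)\ge\mathbb E\Psi(V)+s\phi(s)D-C\varepsilon(\varepsilon+\eta).\tag{22}$$

Now put $\theta=\sqrt\varepsilon$. Lemma 6, Lemma 3(2) with tail weight $\theta$, and (13) give

$$\bar e_\theta(h)\ge\mathbb E\mathcal B_\theta(V)\ge\mathbb E\Psi(V)+\widetilde B_\theta(s)-C\theta(\eta+\varepsilon s).$$

By parts 3 and 4 of Lemma 3, $\widetilde B_\theta(s)\ge\frac\theta2[\Phi(3s)-\Phi(-s)]-2\theta^2e^{4s^2}$. Since $\bar e_\varepsilon=(1-\theta)\bar e_0+\theta\bar e_\theta$ and $\theta D\le C\varepsilon^{3/2}$, combining these bounds with (22) yields

$$\bar e_\varepsilon(h)\ge\mathbb E\Psi(V)+s\phi(s)D+\frac\varepsilon2\big[\Phi(3s)-\Phi(-s)\big]-C\varepsilon\big(\eta+\sqrt\varepsilon\,e^{4s^2}\big).\tag{23}$$

**Step 3: an upper bound for $h_w$.** Put $A=u^\top\mu$, $w_\perp=w-(w^\top u)u$ and $\Xi=w_\perp^\top\mu$. Then

$$w^\top\mu=A-A\Delta+\Xi,\qquad\|w_\perp\|^2\le2\Delta.$$

Condition on $S$ and the multipliers. The posterior is invariant under $\mu\mapsto2Au-\mu$, which fixes $A$ and changes the sign of $\Xi$. Differentiating $M(\|t\|^2)$ twice at $t=T$ in the direction $w_\perp$ shows that the conditional mean of $\Xi^2$ is $k(\|T\|^2)\|w_\perp\|^2$.

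Let $\mathcal E$ be the event that $k(\|T\|^2)\le2/n$ and $|A-s|\le C(\varepsilon s+\delta)$. Its complement is negligible by (19), the bound $\bar k\le1/n$, (13) and Lemma 4. The event is invariant under the reflection above. Hence

$$\mathbb E[\phi(A)\,\Xi\,\mathbb I_{\mathcal E}]=0,\qquad\mathbb E[\Xi^2\,\mathbb I_{\mathcal E}]\le4D/n.$$

Taylor's formula gives

$$\Phi(-w^\top\mu)\le\Phi(-A)+\phi(A)(A\Delta-\Xi)+A^2\Delta^2+\Xi^2.$$

On $\mathcal E$, we have $A\phi(A)=s\phi(s)+O(\varepsilon s+\delta)$ and $|A|\le Cs$. Taking expectations and using (21),

$$\bar e_0(h_w)\le\mathbb E\Psi(V)+s\phi(s)D+C\varepsilon(\varepsilon s^2+\eta).$$

The same estimates give $\mathbb E[|w^\top\mu-s|\,\mathbb I_{\mathcal E}]\le C(\varepsilon s+\delta)$. Since $\bar e_\varepsilon(h_w)-\bar e_0(h_w)=\frac\varepsilon2\mathbb E[\Phi(3w^\top\mu)-\Phi(-w^\top\mu)]$, we conclude that

$$\bar e_\varepsilon(h_w)\le\mathbb E\Psi(V)+s\phi(s)D+\frac\varepsilon2\big[\Phi(3s)-\Phi(-s)\big]+C\varepsilon(\varepsilon s^2+\eta).\tag{24}$$

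Subtract (23) from (24) and use $s^2\le e^{4s^2}\le\varepsilon^{-1/4}$. This proves (20). ∎

### A.7 Proof of Corollary 1

By (9), the gap is $G(s)+o(\varepsilon)$. By (12) and $t_2-a\ge a$, we have $\Phi(a-t_2)\le\phi(t_2-a)/a\le\varepsilon/a$. So (7) gives

$$\big|2G(a)/\varepsilon-\Phi(3a-t_2)\big|\le1/a.$$

Fix $x\in\mathbb R$ and let $2a=\sqrt{2\ell}+x$. As $\varepsilon\to0$, we have $3a-t_2=a-\ell/(2a)+O(1/a)\to x$, and therefore $2G(a)/\varepsilon\to\Phi(x)$. These functions of $x$ are increasing with values in $[0,1]$, and the limit is a continuous distribution function. The convergence is thus uniform, which proves (11).

For the second assertion, use the identity

$$\frac1{s^2}-\frac2\ell=\Big(\frac2\ell-\frac1{\nu^2}\Big)\Big(\frac{n^*}n-1\Big).$$

The first factor is at least $\frac\gamma{1+\gamma}\cdot\frac2\ell$. So $2s^2/\ell$ stays above a constant greater than $1$ in the first case, and below a constant less than $1$ in the second. Accordingly, $2s-\sqrt{2\ell}$ tends to $+\infty$ or to $-\infty$. ∎

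### A.8 Proof of Theorem 2

Here $s\to\infty$, so $r=o(\varepsilon)$. Keep $\Lambda$ and $\delta$ as defined by the test weight $\varepsilon$. Under $\mathcal D_q$, the count $N$ is stochastically at most $\mathrm{Bin}(n,\varepsilon/2)$. Hence (15) and the bound $\mathbb E|U-n|\le Cn\varepsilon$ hold uniformly in $q\in[p,1]$.

Outside a negligible event, $n-U\le8N=o(n)$, and so $a=A_U=(1+o(1))s$. The upper threshold of $h_S^\circ$ is then $t=3a-(1+o(1))\sqrt a$, and

$$e\big(a,(0,t)\big)\le\Phi(-a)+\tfrac12\Phi(a-t)+\tfrac\varepsilon2\Phi(t-3a).$$

The second term is at most $\exp(-(2-o(1))s^2)$, which is $o(\varepsilon)$ because $\liminf2s^2/\ell>1$. The factor $\Phi(t-3a)$ tends to zero and bounds the probability of misclassifying a fresh rare example. Lemma 4 now gives

$$\mathbb E\,\mathrm{err}[h_S^\circ]\le\mathbb E\Psi(U)+o(\varepsilon)=\Psi+o(\varepsilon).$$

Parts 3 and 4 of Lemma 3 give $\widetilde B(s)=\widetilde L(s)-G(s)\ge-o(\varepsilon)$. So $\mathcal R_{\rm all}\ge\Psi-o(\varepsilon)$ by Lemma 2, which proves the inequality in the theorem. The equality follows from Corollary 1. ∎
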